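\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{assumption}[thm]{Assumption}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\QED}{\hfill\textit{Q.E.D.}}

\title{\textsc{State-Observation Sampling over Long Horizons}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The state-observation sampling (SOS) filter of Calvet and Czellar (2011) tracks a hidden state when the model can only be simulated. With $N$ particles and observations of dimension $n_R$, their bound on the mean squared error at date $t$ is of order $N^{-4/(n_R+4)}$, with a constant that grows at least like $8^t$. We determine the correct dependence on the horizon for data generated by the model. Under a smoothness condition and a one-sided envelope condition, and without any mixing or filter stability, the error of the same filter is of order $tN^{-4/(n_R+4)}$. The same bound holds for the likelihood of the entire sample. If the model regenerates every $\tau$ periods on average, the factor $t$ in the filtering error is replaced, for large $N$, by $\tau\ln\ln\tau$. No simulation-based procedure can improve these orders, except for the iterated logarithm. We also establish convergence uniformly in time in learning economies with singular belief dynamics.
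\end{abstract}

\section{Introduction}

Structural models in economics and finance are often easy to simulate and hard to evaluate. When agents learn from signals that the econometrician does not see, the density of an asset return given the hidden state rarely has a closed form. Calvet and Czellar (2011, hereafter CC) address this difficulty with the state-observation sampling (SOS) filter, which simulates a pseudo-observation for each particle and compares it with the data through a kernel. Their main theorem bounds the mean squared error at date $t$ by a quantity $U_t(N)$ of order $N^{-4/(n_R+4)}$. Their application runs the filter for about 20,000 trading days. How many particles does such a long sample require?

The theorem leaves this question open. The recursion that defines $U_t(N)$ implies $U_t(N)\ge 8^t/N$. With the $10^7$ particles used by CC, the bound exceeds one from the eighth day onward.

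Later work controls long horizons through mixing. SOS belongs to the family of approximate Bayesian computation filters (Del Moral, Jacod and Protter, 2001; Jasra et al., 2012; Calvet and Czellar, 2015). Under strong mixing assumptions, the bias of such filters is bounded uniformly in time by a multiple of the bandwidth (Jasra et al., 2012), and the errors on additive functionals grow linearly (Martin et al., 2014). When the observation density is known, two-sided bounds on the transition kernel yield time-uniform convergence (Del Moral and Guionnet, 2001) and a likelihood variance that grows linearly (C\'erou, Del Moral and Guyader, 2011).\footnote{The second result is the closest to part (a) of our main theorem. It depends on the ratio between the largest and smallest likelihoods of the future data across current states, which grows exponentially even for a constant binary state. Whiteley (2013), Douc, Moulines and Olsson (2014), and Del Moral and Gerber (2026) replace global mixing by local minorization combined with drift or confinement conditions. Van Handel (2009) proves time-average consistency under ergodicity, without a rate.} These results do not cover states with a permanent component. Their minorization conditions also fail when the state contains a belief that moves along a low-dimensional set.

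This paper shows that mixing is not needed to remove the exponential factor. We ask that the laws of future observations, as the current state varies, lie below a common measure of mass $\Lambda$. Every finite-state model has this property, whatever its dynamics. For smooth observation densities and data generated by the model, the unmodified SOS filter then satisfies
\begin{equation*}
MSE_t\le C\,t\,(\Lambda/N)^{4/(n_R+4)} .
\end{equation*}
The likelihood of $T$ observations is estimated with vanishing relative error as soon as $N/T^{1+n_R/4}\to\infty$. If the model also regenerates every $\tau$ periods on average, the filtering error is bounded uniformly in time, with a constant that is almost linear in $\tau$. We prove matching lower bounds for all procedures that access the model by simulation. To our knowledge, these are the first rates for this problem that are optimal jointly in the simulation size and the horizon.

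The proof compares the actual experiment with a fictitious one, in which the filter draws each observation from its own predictive density. The relative entropy between the fictitious experiment and a slightly smoothed version of the actual one is a sum of $t$ terms. The envelope bounds each term, however poor the current particles may be, so errors add up instead of compounding.

Unlike CC, who fix the history, we average over the data. Our smoothness condition is likewise an integrated counterpart of theirs. Section~\ref{sec:opt} shows that exponential growth cannot be avoided if either the averaging or the envelope is dropped.

Section 2 presents the upper and lower bounds. Section 3 applies them to learning economies, and Section 4 concludes. The proofs are in the appendix.

\section{The SOS Filter over Long Horizons}\label{sec:sos}

\subsection{Definition}

The state $s_t$ lies in a standard Borel space $\mathcal S$, and $s_0$ has law $\lambda_0$. Given the past, the pair $(s_t,r_t)$ is drawn from a kernel $g_t(\cdot|s_{t-1})$, which may vary with the date.\footnote{CC also allow the kernel to depend directly on past observations. Their learning economies do not use this feature, and we leave it out.} Let $R_t=(r_1,\dots,r_t)$. We denote by $\lambda_t$ the law of $s_t$ given $R_t$, by $Z_t$ the density of $R_t$, and by $f_t=Z_t/Z_{t-1}$ the predictive density, evaluated at the data.

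Observations take values in $[-1,1]^{n_R}$. Unbounded data are first mapped into this cube by applying $(2/\pi)\arctan$ to each coordinate, in the spirit of Wand, Marron and Ruppert (1991). The transformation leaves $\lambda_t$ unchanged and multiplies $Z_t$ by a known Jacobian.

Fix a bandwidth $h\in(0,1]$ and write $K_h(r)=h^{-n_R}K(r/h)$. The filter of CC starts from $N$ independent draws $s_0^{(n)}$ from $\lambda_0$.

\begin{center}
\fbox{\parbox{0.9\textwidth}{
\textbf{SOS filter}\smallskip

\underline{Step 1 (Simulation)}: Draw $(\tilde s_t^{(n)},\tilde r_t^{(n)})$ from $g_t(\cdot|s_{t-1}^{(n)})$, independently for $n=1,\dots,N$.\smallskip

\underline{Step 2 (Weighting)}: Given $r_t$, form
\[
\hat f_t=\frac1N\sum_{n=1}^N K_h(r_t-\tilde r_t^{(n)}),\qquad
\hat\lambda_t=\frac1{N\hat f_t}\sum_{n=1}^N K_h(r_t-\tilde r_t^{(n)})\,\delta_{\tilde s_t^{(n)}} .
\]
\underline{Step 3 (Resampling)}: Draw $s_t^{(1)},\dots,s_t^{(N)}$ independently from $\hat\lambda_t$.}}
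\end{center}

The likelihood estimate is $\hat Z_t=\hat f_1\cdots\hat f_t$. For a measurable function $\Phi$ with $|\Phi|\le1$, we define
\[
MSE_t=\E\Big[\frac1N\sum_{n=1}^N\Phi(s_t^{(n)})-\lambda_t(\Phi)\Big]^2 .
\]
The expectation is over the data and the simulations. By Markov's inequality, the error conditional on the history is at most $MSE_t/\epsilon$ outside a set of histories of probability $\epsilon$.

\subsection{Assumptions and Convergence}

\begin{assumption}[Kernel]\label{as:K}
$K$ is a bounded, strictly positive probability density with mean zero and $A_4=\int\|u\|^4K(u)\,du<\infty$.
\end{assumption}

\begin{assumption}[Smoothness]\label{as:S}
There is $\mathcal I<\infty$ with the following property. For every $t$ and $s$, a draw from $g_t(\cdot|s)$ can be obtained by drawing a variable $z$ that determines $s_t$, and then drawing $r_t$ from a density $f(\cdot|z)$ of class $C^2$ on $\mathbb R^{n_R}$, where
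\[
\E\int\frac{\|\nabla^2f(r|z)\|^2}{f(r|z)}\,dr\le\mathcal I\qquad(0/0=0).
\]
\end{assumption}

One can usually take $z=s_t$. The filter does not use this representation. The next condition limits what future observations can reveal about the current state.

\begin{assumption}[Envelope]\label{as:E}
There are $\Lambda\ge1$ and $\zeta\ge0$ such that, for all $1\le j<t\le T$, some probability measure $\overline\nu$ and some function $V\ge1$ satisfy $\E\ln V(s_j)\le\zeta$ and
\[
\PP\big[(r_{j+1},\dots,r_t)\in\cdot\;\big|\,s_j=s\big]\le\Lambda\,V(s)\,\overline\nu(\cdot)\qquad\text{for all }s\in\mathcal S .
\]
\end{assumption}

The leading case is $V\equiv1$ and $\zeta=0$. The smallest $\Lambda$ is then the Shtarkov (1987) sum of these conditional laws, and its logarithm is the maximal leakage of Issa, Wagner and Kamath (2020). Four examples show the scope of the assumption.
\begin{itemize}
\item If $\mathcal S$ is finite, we can add up the conditional laws and take $\Lambda=|\mathcal S|$. The chain may be reducible, periodic or constant.
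\item If $g_t(\cdot|s)\le\Lambda\overline\nu_t$ for probability measures $\overline\nu_t$, the assumption holds for all $T$. No lower bound is needed.
\item If the density of $r_t$ given $s_{t-1}$ is at most $\kappa$, as CC assume, we can always take $\Lambda=(2^{n_R}\kappa)^T$.
\item Consider a hidden Markov model with $s_t=A(s_{t-1})+\xi_t\in\mathbb R^{n_S}$. Suppose that the independent shocks have densities bounded by a multiple of $e^{-\|\xi\|}$, and that $\sup_t\E e^{c\|A(s_t)\|}<\infty$ for some $c>0$. For every $x>0$,
\[
e^{-\|s'-A(s)\|}\le e^{(\|A(s)\|-x)^+}e^{-(\|s'\|-x)^+}.
\]
Taking the first factor as $V(s)$ and $x$ of order $\ln N$ gives $\Lambda=O((\ln N)^{n_S})$ and $\zeta\le1/N$.
\end{itemize}

Bounds that are uniform in time require some loss of memory. For an integer $m\ge1$, let $G_j(\cdot|s)$ be the law of $(r_{j+1},\dots,r_{j+m},s_{j+m})$ given $s_j=s$.

\begin{assumption}[Regeneration]\label{as:R}
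There are $m\ge1$, $\tau\ge m$, $\Lambda\ge1$ and probability measures $\underline\nu_j,\overline\nu_j$ such that
\[
(m/\tau)\,\underline\nu_j\le G_j(\cdot|s)\le\Lambda\,\overline\nu_j\qquad\text{for all }j\ge0\text{ and }s\in\mathcal S .
\]
\end{assumption}

The upper bound implies Assumption~\ref{as:E} with $\zeta=0$. In contrast to the usual strong mixing condition, the measures $\underline\nu_j$ and $\overline\nu_j$ may differ. In a finite hidden Markov model, it suffices that one column of the transition matrix have all its entries at least $1/\tau$.

\begin{thm}[Convergence over Long Horizons]\label{th:main}
Let Assumptions~\ref{as:K} and~\ref{as:S} hold, and set
\[
\delta=h^4+\frac{\Lambda}{Nh^{n_R}} .
\]
There is a constant $C$, depending only on $n_R$, $K$ and $\mathcal I$, with the following properties.
\begin{itemize}
\item[(a)] Under Assumption~\ref{as:E}, for all $N\ge1$ and $t\le T$,
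\begin{equation}\label{eq:a}
MSE_t+\E\Big(\sqrt{\hat f_t/f_t}-1\Big)^2+\E\Big(\sqrt{\hat Z_t/Z_t}-1\Big)^2\le C\,t\,(\delta+\zeta).
\end{equation}
\item[(b)] Under Assumption~\ref{as:R}, let $\tau_*=\tau\ln\ln(16\tau)$. If $\tau\tau_*\delta\le1/C$, then
\begin{equation}\label{eq:b}
\sup_{t\ge1}\Big\{MSE_t+\E\Big(\sqrt{\hat f_t/f_t}-1\Big)^2\Big\}\le C\,\tau_*\,\delta .
\end{equation}
\end{itemize}
\end{thm}

The bandwidth $h=N^{-1/(n_R+4)}$ of CC gives $\delta=(1+\Lambda)N^{-4/(n_R+4)}$ and requires no knowledge of $\Lambda$, $\tau$ or $T$. For $N\ge\Lambda$, the choice $h=(\Lambda/N)^{1/(n_R+4)}$ gives $\delta=2(\Lambda/N)^{4/(n_R+4)}$. Inequality (\ref{eq:a}) also controls the log-likelihood of the whole sample:
\[
\PP\big(|\ln\hat Z_T-\ln Z_T|>x\big)\le 9\,C\,T(\delta+\zeta)/x^2,\qquad 0<x\le1 .
\]

\subsection{Optimality}\label{sec:opt}

A \emph{simulation-based procedure} knows $\lambda_0$, $\Phi$ and the entire history $R_t$. It may request up to $N$ draws from each of the kernels $g_1,\dots,g_t$. The requests can be made in any order and at any states, and can depend on the data and on earlier answers. The output is an arbitrary, possibly randomized, function of this information. SOS is such a procedure, and so are its variants with other kernels, adaptive bandwidths, regression adjustments or look-ahead.

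\begin{thm}[Lower Bound]\label{th:low}
There are constants $c>0$ and $\mathcal I<\infty$, depending only on $n_R$, with the following property. Let $N\ge1$, $\Lambda\ge3$, $t\ge1$ and $\tau\in[1,\infty]$ satisfy $\min(t,\tau)\ge\log_2\Lambda$. There is a finite family of models with a common state space, prior and function $\Phi$, which satisfy Assumptions~\ref{as:S}--\ref{as:R} with $\zeta=0$ and $m=1$, such that every simulation-based estimate of $\lambda_t(\Phi)$ has mean squared error at least
\begin{equation}\label{eq:low}
c\,\min\Big\{1,\ \frac{\min(t,\tau)}{\ln\Lambda}\Big(\frac\Lambda N\Big)^{4/(n_R+4)}\Big\}
\end{equation}
in one of the models. When $\tau=\infty$, so that no regeneration is imposed, the same lower bound holds for $\E\big(\sqrt{\hat Z/Z_t}-1\big)^2$, for every simulation-based estimate $\hat Z\ge0$.
\end{thm}

For fixed $\Lambda$ and without regeneration, the minimax error is therefore of exact order
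\[
\min\{1,\ tN^{-4/(n_R+4)}\},
\]
and SOS attains it. The condition $N/T^{1+n_R/4}\to\infty$ is necessary and sufficient for consistent estimation of the likelihood over this class. The dependence on $\Lambda$ is optimal up to a logarithm, and the dependence on $\tau$ in (\ref{eq:b}) up to an iterated logarithm.

The models in Theorem~\ref{th:low} have uniformly bounded densities and second derivatives, so they also satisfy the hypotheses of CC. Taking $\Lambda=2^t$ shows that those hypotheses alone can force every method to use exponentially many draws. Averaging over the data is equally necessary.\footnote{Let a binary state be drawn at date 1 and stay constant. State 1 has probability $0$ in one model and $1/(2N)$ in another. With probability at least $1/2$, the $N$ draws from $g_1$ do not tell the models apart. Yet on a history whose likelihood ratio is $2^t\ge2N$ in favor of state 1, its posterior probability is $0$ in the first model and at least $1/2$ in the second.}

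\section{Recursive Learning Economies}\label{sec:learn}

\subsection{Information Structure}

We now consider the economies for which SOS was designed. Nature follows a Markov chain $M_t$ on $\{1,\dots,d\}$ with transition probabilities $a_{ij}\ge a>0$. Given the path of nature, the signals $x_t$ are independent, with strictly positive densities $f_X(\cdot|M_t)$. An agent observes the signals and updates her belief by Bayes' rule:
\[
\Pi_t^j\propto f_X(x_t|j)\sum_{i=1}^d a_{ij}\Pi_{t-1}^i .
\]
The hidden state is $s_t=(M_t,\Pi_t)$. The econometrician observes $r_t$ and runs SOS after the arctan transformation, with a kernel satisfying Assumption~\ref{as:K} and $h=N^{-1/(n_R+4)}$.

\subsection{Convergence}

When the signal has a lower dimension than the belief, the transition kernel of $s_t$ is singular. The agent nonetheless forgets her prior, and this is enough to produce an envelope if the data contain some noise. Let
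\[
r_t=\mathcal R(x_t,\Pi_t,\Pi_{t-1})+\varepsilon_t ,
\]
where the errors $\varepsilon_t$ are independent draws from a density $q$ that the econometrician need not be able to evaluate.

\begin{prop}[Economies with Measurement Error]\label{pr:noise}
Suppose that $\mathcal R$ is Lipschitz in the beliefs, uniformly in the signal. Suppose that $q$ is positive and $C^2$, and that $(\|\nabla q\|+\|\nabla^2q\|)/q$ is bounded. Suppose also that $\varepsilon_t$ and $\sup_{\Pi,\Pi'}\|\mathcal R(x_t,\Pi,\Pi')\|$ have finite moments of order $2n_R+6$. Then the left side of (\ref{eq:a}) is at most $CtN^{-4/(n_R+4)}$. If $\Phi$ is Lipschitz in the belief, then
\[
\sup_{t\ge1}MSE_t\le CN^{-4/(n_R+4)} .
\]
The constant depends on the economy, the kernel and the Lipschitz constant of $\Phi$.
\end{prop}

Measurement error can be dispensed with when the signal is rich enough. Consider the asset pricing model in Section 4 of CC with one volatility component, so that $d=2$. Given $M_t$, dividend and consumption growth $(x_{1,t},x_{2,t})$ are nondegenerate bivariate normal. A third signal $x_{3,t}$ is independent and normal, with a different mean in each state and a common positive variance. The excess return is
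\[
r_t=x_{1,t}+\ln\frac{1+Q(\Pi_t)}{Q(\Pi_{t-1})}-r_f ,
\]
where the price-dividend ratio $Q$ is linear and strictly positive on the simplex.

\begin{prop}[Asset Pricing Model]\label{pr:cf}
This model satisfies Assumptions~\ref{as:S} and~\ref{as:R}. Hence $\sup_{t}MSE_t\le CN^{-4/(n_R+4)}=CN^{-4/5}$ for every measurable $\Phi$ with $|\Phi|\le1$, and $\ln\hat Z_T-\ln Z_T\to0$ in probability whenever $N/T^{5/4}\to\infty$.
\end{prop}

\section{Conclusion}

On data generated by the model, the error of the SOS filter grows linearly with the horizon under an envelope condition, and stays bounded under regeneration. In both cases the filter keeps its rate $N^{-4/(n_R+4)}$, and no procedure with the same simulation budget has a better worst-case order in $N$ and $t$. The state space affects the linear bound only through the information that future observations carry about the current state.

Two questions remain open. We do not know whether the iterated logarithm in (\ref{eq:b}) can be removed. We have also not verified our assumptions for the asset pricing model of CC with several volatility components and no measurement error.

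\appendix

\section{Convergence and Optimality (Section~\ref{sec:sos})}

\subsection{Preliminary Results}

In the proof of Theorem~\ref{th:main}, $C$ denotes a constant that depends only on $n_R$, $K$ and $\mathcal I$ and may change from line to line. Let $H^2(\alpha,\beta)=\int(\sqrt{d\alpha}-\sqrt{d\beta})^2$, and let $\KL$ denote relative entropy. We use the following standard facts. $H$ is a metric, $H^2\le\min(2,\KL)$, and $\int|d\alpha-d\beta|\le2H(\alpha,\beta)$. Both $H^2$ and $\KL$ are jointly convex, and neither increases under a Markov kernel. If $\alpha$ and $\beta$ are laws of a pair $(U,W)$, then
\begin{equation}\label{eq:cond}
\E_\alpha H^2\big(\alpha(\cdot|U),\beta(\cdot|U)\big)\le4H^2(\alpha,\beta).
\end{equation}
Indeed, the left side equals $H^2(\alpha,\gamma)$, where $\gamma$ combines the $U$-marginal of $\alpha$ with the conditional law of $\beta$, and $H(\gamma,\beta)\le H(\alpha,\beta)$.

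The \emph{smoothed model} has the same states as the original one, but reports $r_t+hu_t$, where the $u_t$ are independent draws from $K$. It is the model that kernel filters implicitly target (Dean et al., 2014).

\medskip\noindent\textbf{Lemma A1.} \textit{For any initial law, the squared Hellinger distance between the laws of $k$ consecutive state-observation pairs in the original and smoothed models is at most $12A_4\mathcal I\,kh^4$.}

\medskip\noindent\textbf{Proof of Lemma A1.} Let $f$ be a $C^2$ density with $J=\int\|\nabla^2f\|^2/f<\infty$. Write $f_a=f*K_a$ and $\Delta=\sup_{0<a\le h}H^2(f,f_a)$, and fix $a\le h$. Since $K$ has mean zero, Taylor's formula and the Cauchy--Schwarz inequality give
\[
|f_a(r)-f(r)|\le h^2\int_0^1\!\!\int\|u\|^2\,\|\nabla^2f(r-vau)\|\,K(u)\,du\,dv\le h^2\sqrt{D(r)\bar f(r)} ,
\]
where $\bar f=\int_0^1f_{va}\,dv$ and
\[
D(r)=\int_0^1\!\!\int\|u\|^4\,\frac{\|\nabla^2f\|^2}{f}(r-vau)\,K(u)\,du\,dv .
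\]
We have $\int D=A_4J$, and $H^2(f,\bar f)\le\Delta$ by convexity. On the set $\{\bar f\le4f\}$,
\[
(\sqrt{f_a}-\sqrt f)^2\le(f_a-f)^2/f\le4h^4D\quad\text{almost everywhere.}
\]
On its complement, $\bar f\le4(\sqrt{\bar f}-\sqrt f)^2$, so $\bar f$ has mass at most $4\Delta$ there. On that set we use $(\sqrt{f_a}-\sqrt f)^2\le|f_a-f|$ and Cauchy--Schwarz again. With $x=A_4Jh^4$, we obtain
\[
\Delta\le4x+2\sqrt{x\Delta}\le6x+\Delta/2,
\]
and hence $\Delta\le12x$.

Apply this bound to $f(\cdot|z)$ and average over $z$. The one-step kernels of the two models are within squared distance $\epsilon=\min(2,12A_4\mathcal Ih^4)$, so their affinity $1-H^2/2$ is at least $1-\epsilon/2$ at every state. Integrating backward in time, the affinity over $k$ steps is at least $(1-\epsilon/2)^k\ge1-k\epsilon/2$.\QED

\medskip
We next define the two experiments. Fix dates $i<t$, and start the filter from a probability measure $\hat\lambda_i=\mu$. Let $X_j$ collect the $N$ pairs simulated at date $j$. Steps 3 and 1 together make these pairs conditionally independent with law $\hat\lambda_{j-1}g_j$. The actual filter corresponds to $i=0$ and $\mu=\lambda_0$. A \emph{reading} is a variable $w$ drawn from a kernel $\Gamma(\cdot|s_t)$. Write $Y_j=(r_{j+1},\dots,r_t,w)$ and $X=(X_{i+1},\dots,X_t)$. We consider two laws for $(Y_i,X)$.
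\begin{itemize}
\item Under $\PP_{\lambda,\mu}$, the vector $Y_i$ comes from the model with $s_i\sim\lambda$, and the filter is run on these data.
\item Under $\QQ_\mu$, the filter generates its own data. After $X_j$ is drawn, $r_j$ is drawn from the density $r\mapsto N^{-1}\sum_nK_h(r-\tilde r_j^{(n)})$. At the end, $w$ is drawn from $\hat\lambda_t\Gamma$.
\end{itemize}

\noindent\textbf{Lemma A2.} \textit{Suppose that for each $j\in\{i+1,\dots,t\}$, the law of $Y_j$ given $s_j=s$ in the smoothed model is at most $V_j(s)\beta_j$, where the measure $\beta_j$ has mass at most $2\Lambda$. Suppose that $V_j\ge1$, $V_t\equiv1$, and $\E\ln V_j(s_j)\le\zeta$ when $s_i\sim\mu$. Then}
\[
H^2(\PP_{\mu,\mu},\QQ_\mu)\le C\,(t-i)(\delta+\zeta).
\]

\noindent\textbf{Proof of Lemma A2.}\footnote{Given the data, $\QQ_\mu$ is the likelihood-weighted law of the particles that underlies particle MCMC (Andrieu, Doucet and Holenstein, 2010). Le et al. (2018) also use relative entropy on this extended space. The first inequality in (\ref{eq:hay}) is the channel resolvability bound of Hayashi (2006).}
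Densities of $Y_j$ are taken with respect to Lebesgue measure times $\beta_t$. Let $F_j(s)$ be the density of $Y_j$ given $s_j=s$ in the smoothed model, and let $F_j(\alpha)=\int F_j\,d\alpha$. We start from a jointly measurable version of $F_t$ and use the recursion
\[
F_{j-1}(s)=\int K_h(r_j-\tilde r)\,F_j(s')\,g_j(ds',d\tilde r|s).
\]
Let $\mathbb M$ be the reference measure for $Y_i$, multiplied by the law of $X$ when the filter is run on the data in $Y_i$. Put $W_j=\hat f_{i+1}\cdots\hat f_j$, with $W_i=1$, and
\[
a_n=K_h(r_j-\tilde r_j^{(n)})F_j(\tilde s_j^{(n)}),\qquad
A_j=\frac1N\sum_{n=1}^Na_n=\hat f_jF_j(\hat\lambda_j),\qquad
B_j=F_{j-1}(\hat\lambda_{j-1}).
\]
Write $\E_j$ for integration over $X_j$, holding $Y_i$ and the earlier simulations fixed. Then $\E_ja_n=B_j$ and $W_jB_{j+1}=W_{j-1}A_j$.

The density of $\QQ_\mu$ with respect to $\mathbb M$ is $W_{t-1}A_t$. Integrating out $X_t,\dots,X_{j+1}$ in turn shows that $(Y_i,X_{i+1},\dots,X_j)$ has density $W_{j-1}A_j$. Integrating out all the simulations shows that $Y_i$ has density $B_{i+1}=F_i(\mu)$, as in the smoothed model. Let $\PP^h=F_i(\mu)\,\mathbb M$. The ratio $d\QQ_\mu/d\PP^h$ telescopes into $\prod_jA_j/B_j$, so
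\begin{equation}\label{eq:chain}
\KL(\QQ_\mu\|\PP^h)=\sum_{j=i+1}^t\int W_{j-1}\,\E_j\Big[A_j\ln\frac{A_j}{B_j}\Big]\,d\mathbb M .
\end{equation}
The sum can be split in this way because the negative part of $A_j\ln(A_j/B_j)$ is at most $B_j$.

Let $b_j$ be the density of the absolutely continuous part of $\beta_j$, and let $\epsilon=\|K\|_\infty/(Nh^{n_R})$. The law of $X_j$ does not depend on $Y_j$, so the hypothesis and Fubini's theorem give $a_1/N\le\epsilon\,b_jV_j(\tilde s_j^{(1)})$ almost everywhere. By symmetry, $\E_j[A_j\ln(A_j/B_j)]=\E_j[a_1\ln(A_j/B_j)]$. Jensen's inequality in $a_2,\dots,a_N$ then yields
\begin{equation}\label{eq:hay}
\E_j\Big[A_j\ln\frac{A_j}{B_j}\Big]
\le\E_j\Big[a_1\ln\Big(1+\frac{a_1}{NB_j}\Big)\Big]
\le\E_j\big[a_1\ln V_j(\tilde s_j^{(1)})\big]+B_j\ln\Big(1+\frac{\epsilon b_j}{B_j}\Big).
\end{equation}

We multiply by $W_{j-1}$ and integrate. Integrating out the simulations as above, with $F_j\ln V_j$ in place of $F_j$, shows that the first term contributes $\E\ln V_j(s_j)\le\zeta$.

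For the second term, we first integrate over every variable except $r_j$. The integral of $W_{j-1}B_j$ is $\varphi(r_j)$, the density of $r_j$ in the smoothed model. The integral of $W_{j-1}b_j$ is at most $2\Lambda$, because $b_j$ depends only on $Y_j$ and $W_{j-1}$ is a probability density for the variables before date $j$. Since $(x,y)\mapsto x\ln(1+y/x)$ is concave and homogeneous of degree one, the second term contributes at most
\[
\int\varphi\ln\Big(1+\frac{2\Lambda\epsilon}{\varphi}\Big)dr\le2\Lambda\epsilon\int\pi\,dr+\int\varphi\ln\frac1\pi\,dr ,
\qquad\pi(r)=\min\big\{1,(2/\|r\|_\infty)^{n_R+1}\big\}.
\]
Here we used $1+x\le(1+\pi x)/\pi$. A smoothed observation satisfies $\|r\|_\infty\le2\max(1,h\|u\|)$, and $\ln^+x\le x^4$. The last integral is thus at most $(n_R+1)A_4h^4$.

Every term of (\ref{eq:chain}) is therefore at most $C(\delta+\zeta)$. Finally, $\PP^h$ and $\PP_{\mu,\mu}$ give $X$ the same conditional law, so $H^2(\PP^h,\PP_{\mu,\mu})\le C(t-i)h^4$ by Lemma A1. The triangle inequality completes the proof.\QED

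\subsection{Proof of Theorem~\ref{th:main}(a)}

Use the \emph{binary reading} $w\in\{-1,1\}$ with $\Gamma(w|s)=[1+w\Phi(s)]/2$. The hypothesis of Lemma A2 holds with $\beta_j$ equal to the smoothed version of $\Lambda\overline\nu$ times counting measure, and $\beta_t$ equal to counting measure. With $\PP=\PP_{\lambda_0,\lambda_0}$ and $\QQ=\QQ_{\lambda_0}$, we get $H^2(\PP,\QQ)\le Ct(\delta+\zeta)$.

Given $(R_t,X)$, the mean of $w$ is $\lambda_t(\Phi)$ under $\PP$ and $\hat\lambda_t(\Phi)$ under $\QQ$. By (\ref{eq:cond}),
\begin{equation}\label{eq:weighted}
\E\big[\hat\lambda_t(\Phi)-\lambda_t(\Phi)\big]^2\le16H^2(\PP,\QQ).
\end{equation}
Resampling adds at most $1/N\le\delta$. Given $(R_{t-1},X)$, the observation $r_t$ has density $f_t$ under $\PP$ and $\hat f_t$ under $\QQ$, so (\ref{eq:cond}) also bounds the second term of (\ref{eq:a}). The marginal densities of $(R_t,X)$ are $Z_t$ and $\hat Z_t$, so the third term is at most $H^2(\PP,\QQ)$.\QED

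\subsection{Proof of Theorem~\ref{th:main}(b)}

Let $\mathcal F_j$ be generated by $R_j$ and $X_1,\dots,X_j$. Given $\mathcal F_j$, the state $s_j$ has law $\lambda_j$. Define
\[
\Delta_j(\alpha,\beta)=H^2(\alpha G_j,\beta G_j),\qquad e_j=\Delta_j(\lambda_j,\hat\lambda_j).
\]
We use the \emph{block reading} $\Gamma=G_t$. For $j\le t$, the vector $Y_j$ is obtained from a draw of $G_j(\cdot|s_j)$ by a kernel that does not depend on $s_j$. Lemma A2 therefore applies to every $\mu$ with $\zeta=0$. Suppose that the data are generated from $s_i\sim\mu$, and let $\mu'$ be the exact Bayes update of $\mu$ to date $t$. By (\ref{eq:cond}), the filter started at $\mu$ satisfies
\begin{equation}\label{eq:block}
\E_\mu\Delta_t(\mu',\hat\lambda_t)\le C(t-i)\delta .
\end{equation}

We also need an entropy contraction.\footnote{This is a quantitative form of the decrease of relative entropy along a filter (Clark, Ocone and Coumarbatch, 1999).} Write $G_j=(m/\tau)\underline\nu_j+(1-m/\tau)G_j'$, where $G_j'$ is a Markov kernel. Convexity gives $\KL(\alpha G_j\|\beta G_j)\le(1-m/\tau)\KL(\alpha\|\beta)$. Now let $\gamma_1,\gamma_2$ be two laws for the block $(r_{i+1},\dots,r_{i+m},s_{i+m})$, each continued by the model. Let $\gamma_1',\gamma_2'$ be the corresponding filters at date $i+k$, where $k$ is a positive multiple of $m$. By the chain rule, the expected entropy between the filters at the end of a block is at most the entropy between the laws of that block. Alternating these two inequalities gives
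\begin{equation}\label{eq:contr}
\E_{\gamma_1}\Delta_{i+k}(\gamma_1',\gamma_2')\le e^{-k/\tau}\,\KL(\gamma_1\|\gamma_2).
\end{equation}
From now on, $k$ is a positive multiple of $2m$.

\medskip\noindent\underline{Step 1 (Growth)}. Condition on $\mathcal F_i$, and put $\lambda=\lambda_i$ and $\mu=\hat\lambda_i$. If $t\ge i+m$, then $H^2(\PP_{\lambda,\mu},\PP_{\mu,\mu})\le e_i$. For either reading, Lemma A2 yields
\begin{equation}\label{eq:growH}
H^2(\PP_{\lambda,\mu},\QQ_\mu)\le C\,[e_i+(t-i)\delta].
\end{equation}
With the block reading and (\ref{eq:cond}), this implies
\begin{equation}\label{eq:grow}
\E(e_{i+k}|\mathcal F_i)\le C(e_i+k\delta).
\end{equation}

\noindent\underline{Step 2 (Contraction)}. Let $p_\lambda$ and $p_\mu$ be the densities of $(r_{i+1},\dots,r_{i+k})$ when $s_i$ has law $\lambda$ and $\mu$. Let $\Omega=\{p_\lambda\le2p_\mu\}$. Outside $\Omega$ we have $p_\lambda\le12(\sqrt{p_\lambda}-\sqrt{p_\mu})^2$, so
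\begin{equation}\label{eq:bad}
\PP(\Omega^c|\mathcal F_i)\le12e_i .
\end{equation}
Set $\bar\mu=(\lambda+\mu)/2$. For any two probability measures,
\[
\KL\Big(\alpha\,\Big\|\,\frac{\alpha+\beta}2\Big)\le\int\frac{(d\alpha-d\beta)^2}{2(d\alpha+d\beta)}\le H^2(\alpha,\beta).
\]
Both $\KL(\lambda G_i\|\bar\mu G_i)$ and $\KL(\mu G_i\|\bar\mu G_i)$ are thus at most $e_i$. With primes denoting exact updates to date $i+k$, we have on $\Omega$
\[
e_{i+k}\le3\big[\Delta_{i+k}(\lambda',\bar\mu')+\Delta_{i+k}(\mu',\bar\mu')+\Delta_{i+k}(\mu',\hat\lambda_{i+k})\big].
\]
The first term is controlled by (\ref{eq:contr}). For the other two, we replace $p_\lambda$ by $2p_\mu$ and use (\ref{eq:contr}) and (\ref{eq:block}). Hence
\begin{equation}\label{eq:good}
\E(e_{i+k}\mathbf 1_\Omega|\mathcal F_i)\le C(e^{-k/\tau}e_i+k\delta).
\end{equation}

\noindent\underline{Step 3 (Recovery)}. We claim that, whatever the particles at date $i$,
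\begin{equation}\label{eq:rec}
\E(e_{i+k}|\mathcal F_i)\le\eta,\qquad\eta=C\big[e^{-k/(2\tau)}(1+\ln\tau)+\tau k\delta\big].
\end{equation}
Generate the true process in blocks of length $m$. In the block that starts from $s_j$, an independent coin with success probability $m/\tau$ selects $\underline\nu_j$ rather than $G_j'$. The probability of no success in the first $k/2$ periods is at most $e^{-k/(2\tau)}$, and in that case we use $e_{i+k}\le2$.

Otherwise, condition on the first successful block, which starts from some $s_j$ with $j<i+k/2$, and on $\mathcal F_j$. That block has law $\underline\nu_j$. Let $\nu'$ be the resulting exact filter at date $i+k$, and let $\mu'$ be the exact update of $\hat\lambda_j$. Since $\underline\nu_j\le\tau\lambda_jG_j$ and $\underline\nu_j\le\tau\hat\lambda_jG_j$, both relative entropies are at most $\ln\tau$. By (\ref{eq:contr}), $\Delta_{i+k}(\nu',\lambda_{i+k})$ and $\Delta_{i+k}(\nu',\mu')$ have expectation at most $e^{-k/(2\tau)}\ln\tau$.

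Moreover, the conditional law of the data is at most $\tau$ times their law when $s_j\sim\hat\lambda_j$. By (\ref{eq:block}), $\Delta_{i+k}(\mu',\hat\lambda_{i+k})$ has expectation at most $C\tau k\delta$. The triangle inequality proves (\ref{eq:rec}).

\medskip\noindent\underline{Step 4 (Recursion)}. The event $\Omega$ belongs to $\mathcal F_{i+k}$. Between dates $i+k$ and $i+2k$, apply (\ref{eq:grow}) on $\Omega$ and (\ref{eq:rec}) on $\Omega^c$. Together with (\ref{eq:bad}) and (\ref{eq:good}), this gives
\[
\E e_{i+2k}\le C(e^{-k/\tau}+\eta)\,\E e_i+Ck\delta .
\]
Let $k$ be the smallest multiple of $2m$ above $C_0\tau_*$, so that $k\le(C_0+2)\tau_*$. Then
\[
e^{-k/(2\tau)}(1+\ln\tau)\le[\ln(16\tau)]^{1-C_0/2}.
\]
If $C_0$ is large and $\tau\tau_*\delta$ is small enough, the coefficient of $\E e_i$ is at most $1/2$. By (\ref{eq:block}), $\E e_j\le Ck\delta$ for $j<2k$. Hence $\sup_j\E e_j\le C\tau_*\delta$.

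For $t\ge m$, apply (\ref{eq:growH}) with $i=t-m$ and the binary reading. The argument of part (a) bounds the two terms of (\ref{eq:b}) by $C(\E e_{t-m}+m\delta)\le C\tau_*\delta$. For $t<m$, part (a) applies directly.\QED

\subsection{Proof of Theorem~\ref{th:low}}

We adapt the hypercube construction of nonparametric statistics (Tsybakov, 2009, ch.~2). Constants now depend only on $n_R$.

\medskip\noindent\underline{Step 1 (Models)}. Let $\ell\ge0$ be the largest integer with $2^{\ell+1}+1\le\Lambda$. Then $2^\ell\ge\Lambda/6$ and $\ell+1\le\log_2\Lambda$. For a small constant $c_0\le1/2$, set
\[
L=\Big\lfloor\frac{\min(t,\tau)}{\ell+1}\Big\rfloor\ge1,\qquad
b=\frac1{\lceil(N2^{-\ell})^{1/(n_R+4)}\rceil},\qquad
\varepsilon=c_0\min(b^2,L^{-1/2}).
\]
It suffices to bound the risks below by a multiple of $L\varepsilon^2$.

Choose densities $q_0,q_1,q_\dagger$ with disjoint supports in the cube. Each is the fourth power of a smooth bump function, so that $\|\nabla^2q\|^2/q$ is bounded. Let $q_0$ equal a positive constant on a subcube, which we divide into $b^{-n_R}$ equal cells. Fix a nonzero smooth function with mean zero, absolute value at most one, and support inside the unit cube. Let $\psi$ be a rescaled copy of it on each cell, and zero elsewhere.

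The states are the pairs $(\vartheta,x)\in\{0,1\}\times\{0,1\}^\ell$ and a point $\dagger$ that emits observations from $q_\dagger$. We take $s_0=\dagger$, $\Phi(\vartheta,x)=\vartheta$ and $\Phi(\dagger)=0$. The last $L(\ell+1)$ dates up to $t$ form $L$ rounds of length $\ell+1$, and at all other dates the next state is $\dagger$. At the first date of the first round, $\vartheta$ is drawn uniformly, whatever the previous state. At each later date of the rounds, $\dagger$ stays at $\dagger$, while any other state moves to $\dagger$ with probability $1/\tau$ and otherwise keeps its value of $\vartheta$.

Away from $\dagger$, round $k$ proceeds as follows. At its first date, $x$ is drawn afresh and uniformly, and the observation has density
\[
q_0(r)\big[1+\vartheta\,\varepsilon\,\omega(k,x,\mathrm{cell}(r))\,\psi(r)\big].
\]
The next $\ell$ observations have densities $q_{x_1},\dots,q_{x_\ell}$, and so reveal $x$. The table of signs $\omega\in\{-1,1\}$ indexes the models. Assumption~\ref{as:S} holds because $\varepsilon\le b^2/2$. Assumptions~\ref{as:E} and~\ref{as:R} hold because there are at most $\Lambda$ states and each kernel either ignores the previous state or moves to $\dagger$ with probability at least $1/\tau$.

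\medskip\noindent\underline{Step 2 (Reduction to a variance)}. Suppose that $\dagger$ is not visited during the rounds, which the data reveal. Let $\psi_k$ be the value of $\psi$ at the first observation of round $k$. Let $\omega_k$ be the sign selected by the data in that round, with an arbitrary cell if $\psi_k=0$. Then
\[
\lambda_t(\Phi)=\theta(S),\qquad\theta(S)=\frac{e^S}{1+e^S},\qquad S=\sum_{k=1}^L\ln(1+\varepsilon\omega_k\psi_k).
\]
Give the signs independent uniform priors. Retain only the part of the risk on which $\vartheta=0$ and $\dagger$ is not visited during the rounds. This event has probability at least $1/(2e)$. Conditional on it, the data are independent of the signs, and expectations below refer to this conditional law.

Let $\mathcal G$ be generated by the data, the randomization of the procedure and the answers it receives. The average risk is at least $\E\,\mathrm{Var}(\theta(S)|\mathcal G)/(2e)$.

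\medskip\noindent\underline{Step 3 (Information in the simulations)}. The likelihood of each answer involves at most one sign, so the signs are independent given $\mathcal G$. Let $\bar\omega_k=\E(\omega_k|\mathcal G)$. It is the last value of a martingale that starts at zero. An answer moves this martingale only if it concerns the first date of round $k$ and returns the relevant $x$ and cell. Each of the at most $N$ requests for that date does so with probability at most $2^{-\ell}b^{n_R}$. A move has the form $y\mapsto(y+a)/(1+ay)$ with $|a|\le\varepsilon$, so its size is at most $2\varepsilon$. Therefore
\[
\E\bar\omega_k^2\le4N2^{-\ell}b^{n_R}\varepsilon^2\le4c_0^2 .
\]

Let $p=\PP(|S|\le1|\mathcal G)$. Changing $\omega_k$ from $-1$ to $1$ moves $\theta(S)$ in the direction of the sign of $\psi_k$, and by at least $c\varepsilon|\psi_k|$ when $|S|\le1$. The variance of a function of independent variables is at least the sum of the variances of its conditional means given each variable. Hence
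\[
\mathrm{Var}(\theta(S)|\mathcal G)\ge c\,\varepsilon^2\sum_{k=1}^L\psi_k^2(1-\bar\omega_k^2)\,p^2 .
\]
The expectation of each summand is at least $\E\psi_k^2-\E\bar\omega_k^2-2\PP(|S|>1)$. The first term is a positive constant that does not depend on $b$. The summands of $S$ are independent, with means and variances of order at most $\varepsilon^2$, so $\PP(|S|>1)\le\E S^2\le Cc_0^2$. For small $c_0$, the average risk is thus at least $cL\varepsilon^2$, which proves (\ref{eq:low}).

When $\tau=\infty$, let $Z^0$ be the density of the data given $\vartheta=0$. Then $Z_t=Z^0(1+e^S)/2$. The likelihood risk equals the mean squared error, under $Z^0$, of $\sqrt{\hat Z/Z^0}$ as an estimate of $\sqrt{(1+e^S)/2}$. Step 3 applies to this increasing function of $S$ without change.\QED

\section{Learning Economies (Section~\ref{sec:learn})}

\subsection{A Preliminary Result}

Let $f$ be a $C^2$ density on $\mathbb R^{n_R}$ and put $f^*=f+\|\nabla f\|+\|\nabla^2f\|$. The variable $v=(2/\pi)\arctan r$ has density $\tilde f=fJ$, where $J=\prod_i(\pi/2)(1+r_i^2)$. Since $\partial/\partial v_i=(\pi/2)(1+r_i^2)\,\partial/\partial r_i$, the function $\tilde f$ and its first two derivatives are bounded by $C(1+\|r\|)^4f^*J$. If $f^*=o(\|r\|^{-2n_R-4})$, the extension of $\tilde f$ by zero is therefore $C^2$, and
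\begin{equation}\label{eq:arctan}
\int\frac{\|\nabla^2\tilde f\|^2}{\tilde f}\,dv\le C\int(1+\|r\|)^8\,\frac{(f^*)^2}{f}\,dr .
\end{equation}
Assumptions~\ref{as:E} and~\ref{as:R} are invariant under the transformation. In this appendix, constants may depend on the economy.

\subsection{Proof of Proposition~\ref{pr:noise}}

\noindent\underline{Step 1 (Assumptions)}. The function $\ln q$ is Lipschitz, so $q(r)$ is bounded by a multiple of its integral over the unit ball around $r$. The moment condition then gives $q^*=o(\|r\|^{-2n_R-4})$. By (\ref{eq:arctan}), Assumption~\ref{as:S} holds with $z_t=(M_t,x_t)$.

Given a finite sequence of signals, nature is a Markov chain whose transitions have the form
\[
\frac{a_{ij}y_j}{\sum_la_{il}y_l}\ge\frac{a\,y_j}{\sum_ly_l},
\]
where the positive numbers $y_l$ do not depend on the prior. Two beliefs updated with the same $k$ signals therefore differ by at most $2(1-a)^k$ in $\ell^1$.

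Given $s_j$, the joint density of $(z_l,r_l)_{j<l\le t}$ is
\begin{equation}\label{eq:path}
\prod_{l=j+1}^ta_{M_{l-1}M_l}\,f_X(x_l|M_l)\,q\big(r_l-\mathcal R(x_l,\Pi_l,\Pi_{l-1})\big).
\end{equation}
A change in $s_j$ multiplies the first transition probability by at most $1/a$, and the product of the $q$ factors by at most $\exp[C\sum_{k\ge0}(1-a)^k]$. So (\ref{eq:path}) varies with $s_j$ by at most a constant factor $\Lambda$, for all data and horizons. Assumption~\ref{as:E} follows with $\zeta=0$, and Theorem~\ref{th:main}(a) gives the first claim. If two states have the same $M_j$ and their beliefs were updated with the same last $k$ signals, the factor improves to $\exp[C(1-a)^k]$.

\medskip\noindent\underline{Step 2 (Forgetting)}. Fix the data and let $\phi_j(s)=\E[\Phi(s_t)|s_j=s,r_{j+1},\dots,r_t]$. We couple the conditional laws of $(z_l)_{l>j}$ from two states, as is usual for chains with complete connections (Bressaud, Fern\'andez and Galves, 1999). By Step 1, these laws are within a factor $\Lambda^2$ of each other, and this remains true after conditioning on any initial segments.

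Take $k=\lfloor\sqrt{t-j}\rfloor$ successive blocks of length $k$, and couple maximally in each. In every block the two paths agree with probability at least $\Lambda^{-2}$. After the first agreement, they can be coupled to agree until date $t$ with probability at least $1-C(1-a)^k$. The two values of $\Phi(s_t)$ then differ by at most $C(1-a)^k$. Consequently,
\[
\sup_{s,s'}|\phi_j(s)-\phi_j(s')|\le\rho_{t-j},\qquad\rho_n=Ce^{-c\sqrt n}.
\]

\noindent\underline{Step 3 (Summation)}. We use the telescoping sum of Del Moral and Guionnet (2001). Fix a state $s^*$. Let $L_j(s)\in[\Lambda^{-1},\Lambda]$ be the likelihood of $(r_{j+1},\dots,r_t)$ given $s_j=s$, divided by its value at $s^*$. Put $\phi_j^0=\phi_j-\phi_j(s^*)$, and let $\mu_j$ be the exact update of $\hat\lambda_{j-1}$ by $r_j$. Then
\[
\hat\lambda_t(\Phi)-\lambda_t(\Phi)=\sum_{j=1}^t\left[\frac{\hat\lambda_j(L_j\phi^0_j)}{\hat\lambda_j(L_j)}-\frac{\mu_j(L_j\phi^0_j)}{\mu_j(L_j)}\right],
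\]
and the absolute value of the $j$th term is at most
\[
\Lambda\big|(\hat\lambda_j-\mu_j)(L_j\phi_j^0)\big|+\Lambda\rho_{t-j}\big|(\hat\lambda_j-\mu_j)(L_j)\big| .
\]
The two test functions depend on the data only through $(r_{j+1},\dots,r_t)$.

Given $\mathcal F_{j-1}$, the law of $(r_j,\dots,r_t)$ is at most $\Lambda^2$ times a product law, under which $r_j$ is generated from $s_{j-1}\sim\hat\lambda_{j-1}$ and the later observations are generated independently from $s_j=s^*$. Under this product law, condition on the later observations and apply (\ref{eq:weighted}) over one period, with prior $\hat\lambda_{j-1}$. The $j$th term then has $L^2$ norm at most $C\rho_{t-j}\sqrt\delta$. Since $\sum_n\rho_n<\infty$ and resampling adds at most $1/N$ to the mean squared error, the second claim follows.\QED

\subsection{Proof of Proposition~\ref{pr:cf}}

The log-odds of the agent satisfy
\[
y_t=y^-(\Pi_{t-1})+P(x_{1,t},x_{2,t})+c\,x_{3,t},
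\]
where $y^-$ is bounded, $P$ is a quadratic polynomial and $c\ne0$. Also $r_t=x_{1,t}+B(y_t,\Pi_{t-1})$ with $B$ bounded. Given $s_{t-1}=(i,\Pi)$, the density of $(M_t,y_t,x_{2,t},r_t)$ at $(j,y,x_2,r)$ is
\begin{equation}\label{eq:cf}
a_{ij}\,p_j\big(y-y^-(\Pi),\,x_2,\,r-B(y,\Pi)\big).
\end{equation}
Here $p_j(y,x_2,x_1)$ is the product of a normal density in $(x_1,x_2)$ and a normal density in $y-P(x_1,x_2)$. It is positive and smooth, and it has moments of all orders. Each of its derivatives is $p_j$ times a polynomial, and is thus integrable.

The state enters $p_j$ only through bounded shifts. The infimum of $p_j$ over bounded shifts is positive. The supremum is integrable, because the maximum of a smooth function on a unit cube of $\mathbb R^3$ is bounded by a multiple of the integrals of its absolute derivatives up to order three. Assumption~\ref{as:R} therefore holds with $m=1$.

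Given $z=(M_t,y_t,x_{2,t})$, the density of $r_t$ is proportional to (\ref{eq:cf}). It decays faster than any power, together with its derivatives. The expectation of the right side of (\ref{eq:arctan}) is bounded by polynomial moments of the $p_j$, uniformly in $s_{t-1}$. Assumption~\ref{as:S} follows. Theorem~\ref{th:main} gives the conclusions for large $N$, and the bound $MSE_t\le4$ covers the remaining values.\QED

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Andrieu, C., A. Doucet and R. Holenstein (2010). Particle Markov chain Monte Carlo methods. \emph{Journal of the Royal Statistical Society B} 72.

Bressaud, X., R. Fern\'andez and A. Galves (1999). Decay of correlations for non H\"olderian dynamics. A coupling approach. \emph{Electronic Journal of Probability} 4.

Calvet, L. E., and V. Czellar (2011). State-observation sampling and the econometrics of learning models. arXiv preprint, May 2011.

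Calvet, L. E., and V. Czellar (2015). Accurate methods for approximate Bayesian computation filtering. \emph{Journal of Financial Econometrics} 13.

C\'erou, F., P. Del Moral and A. Guyader (2011). A nonasymptotic theorem for unnormalized Feynman--Kac particle models. \emph{Annales de l'Institut Henri Poincar\'e B} 47.

Clark, J. M. C., D. Ocone and C. Coumarbatch (1999). Relative entropy and error bounds for filtering of Markov processes. \emph{Mathematics of Control, Signals, and Systems} 12.

Dean, T., S. Singh, A. Jasra and G. Peters (2014). Parameter estimation for hidden Markov models with intractable likelihoods. \emph{Scandinavian Journal of Statistics} 41.

Del Moral, P., and M. Gerber (2026). A perturbation theory for Feynman--Kac models and their particle interpretations. arXiv:2610.21587.

Del Moral, P., and A. Guionnet (2001). On the stability of interacting processes with applications to filtering and genetic algorithms. \emph{Annales de l'Institut Henri Poincar\'e B} 37.

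Del Moral, P., J. Jacod and P. Protter (2001). The Monte-Carlo method for filtering with discrete-time observations. \emph{Probability Theory and Related Fields} 120.

Douc, R., E. Moulines and J. Olsson (2014). Long-term stability of sequential Monte Carlo methods under verifiable conditions. \emph{Annals of Applied Probability} 24.

Hayashi, M. (2006). General nonasymptotic and asymptotic formulas in channel resolvability and identification capacity and their application to the wiretap channel. \emph{IEEE Transactions on Information Theory} 52.

Issa, I., A. Wagner and S. Kamath (2020). An operational approach to information leakage. \emph{IEEE Transactions on Information Theory} 66.

Jasra, A., S. Singh, J. Martin and E. McCoy (2012). Filtering via approximate Bayesian computation. \emph{Statistics and Computing} 22.

Le, T. A., M. Igl, T. Rainforth, T. Jin and F. Wood (2018). Auto-encoding sequential Monte Carlo. \emph{International Conference on Learning Representations}.

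Martin, J., A. Jasra, S. Singh, N. Whiteley, P. Del Moral and E. McCoy (2014). Approximate Bayesian computation for smoothing. \emph{Stochastic Analysis and Applications} 32.

Shtarkov, Y. (1987). Universal sequential coding of single messages. \emph{Problems of Information Transmission} 23.

Tsybakov, A. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

van Handel, R. (2009). Uniform time average consistency of Monte Carlo particle filters. \emph{Stochastic Processes and their Applications} 119.

Wand, M., J. S. Marron and D. Ruppert (1991). Transformations in density estimation. \emph{Journal of the American Statistical Association} 86.

Whiteley, N. (2013). Stability properties of some particle filters. \emph{Annals of Applied Probability} 23.

\endgroup
\end{document}
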